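# The Exact Worst-Case Exponent of Tail Risk under a Variance Constraint in Local and Remote Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Ni constrain the state variance of a linear Gaussian plant, run by a local and a remote controller over a lossy uplink, to guard against rare large excursions. We determine how much protection is compatible with this constraint in the worst case. We consider plants that the local input can stabilize alone, with a positive definite state weight and a local input matrix whose range has codimension at most $m$. The long-run variance budget lies a fraction $\delta$ of the way from the least variance with the remote controller to the least variance without it. For loss probability $p$ and $q>2$, the least $q$-th central moment compatible with the budget, normalized by the budget, is in the worst case

$$\exp\Big\{\frac{q-2}{2}\cdot\frac{p\log(1/p)}{1-p}\cdot\frac{m^2}{\delta}+O_{p,q}\big(m^2+m\log(1/\delta)\big)\Big\}.$$

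The lower bound covers all nonlinear time-varying controllers and holds on nilpotent plants. A linear controller with a time-out attains the upper bound on every plant in the class. For small $\delta$, constant gains cannot do so: on a two-state plant, all those that meet the budget give an infinite $q$-th moment.

## 1. Introduction

A controller that performs well on average may still allow rare and damaging excursions. One remedy is a risk constraint. Tsiamis et al. (2021) constrain a predictive variance in centralized linear-quadratic (LQ) control. Jia and Ni (2023) constrain the cumulative state variance in a networked model, where a local controller reports its estimate to a remote controller over a link that drops packets. They solve the problem by a Lagrange multiplier and coupled Riccati equations.

The risk-neutral version of this model is well understood (Liang and Xu, 2018; Asghari et al., 2019; Afshari and Mahajan, 2019), and Ouyang et al. (2018) found its critical loss probability. These results concern second moments.

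Packet losses are known to produce power-law tails when an unstable plant is controlled or estimated across the link (Sahai and Mitter, 2006; Elia, 2006; Mo and Sinopoli, 2012; Pezzutto et al., 2019). Smith and Bamieh (2019) discuss heavy tails in loops with multiplicative noise. Patzelt and Pawelzik (2011) show that minimizing mean-square error can produce them in adaptive control. It is also known that a discounted LQ optimum may fail to stabilize, and de Brusse et al. (2025) design stabilizing substitutes through plant-dependent matrix inequalities. To our knowledge, none of these works bounds the moment that a variance budget forces on every controller, or gives a matching guarantee that is uniform over plants.

We ask whether the controller of Jia and Ni can be improved so that it meets the variance budget and also keeps higher moments small. We take the favourable case in which the local controller can stabilize the plant alone, so that a Gaussian state is always available. The budget can nevertheless force heavy tails. To save variance, the local controller must let a lightly weighted mode grow while it waits for the remote controller to remove it. A long outage then produces a very large state.

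The contributions are as follows. They hold under Assumption 1, with $m$, $\delta$, $p$ and $q$ as in the abstract and

$$\gamma=\frac{p}{1-p},\qquad \Gamma=\frac{q-2}{2}\,\gamma\log\frac1p .$$

1. For small $\delta$, we construct a nilpotent plant with $m+1$ states on which every controller that meets the budget has $q$-th moment at least $\exp\{\Gamma m^2/\delta-O(m^2+m\log(1/\delta))\}$.

2. On every plant in the class, with full or partial observation, a linear controller meets the budget with normalized $q$-th moment at most $\exp\{\Gamma m^2/\delta+O(m^2)\}$. This bound involves no norm or conditioning of the plant, and one controller serves all $q$. The exponent is therefore exact. For $p=1/2$, the worst-case normalized fourth moment is $2^{(1+o(1))m^2/\delta}$ as $\delta\to0$.

3. For each $q>2$ and small $\delta$, there is a two-state plant on which every constant-gain controller that meets the budget has an infinite $q$-th moment. This covers the stationary controllers of Jia and Ni for every multiplier.

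Section 2 states the problem and Section 3 reduces it to deterministic paths. Section 4 proves the two bounds. Section 5 combines them and treats constant gains. Section 6 gives two examples, and Section 7 concludes.

***Notations:*** A prime denotes transposition, $|x|_M^2=x'Mx$, and $\mathbf e_i$ is a coordinate vector. A sequence $(z_t)_{t\ge0}$ is identified with the series $z(s)=\sum_t z_ts^t$, and $\|z\|$ is its $\ell^2$ norm. We write $\tilde z_t=p^{t/2}z_t$. Constants $c,c_i$ and implied constants depend at most on $p$ and $q$.

## 2. Problem Formulation

The model is that of Jia and Ni:

$$x_{k+1}=Ax_k+B^Lu_k^L+B^Ru_k^R+w_k,\qquad y_k^L=Cx_k+v_k,\qquad y_k^R=\eta_k\hat x_k .$$

The initial state $x_0\in\mathbb R^n$ is Gaussian with mean $\bar x_0$. The noises $w_k$ and $v_k$ are i.i.d. centered Gaussian, with covariances $Q_w\neq0$ and $Q_v$. The variables $\eta_k\in\{0,1\}$ are i.i.d. with $\mathbb P(\eta_k=0)=p\in(0,1)$. All of these are mutually independent.

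Both controllers see the losses. Their information is

$$\mathcal F_k^L=\sigma(y^L_{0:k},\eta_{0:k}),\qquad \mathcal F_k^R=\sigma(y^R_{0:k},\eta_{0:k}),$$

and $\hat x_k=\mathbb E[x_k\mid\mathcal F_k^L]$. A control is *admissible* if it is square integrable, $u_k^L$ is $\mathcal F_k^L$-measurable and $u_k^R$ is $\mathcal F_k^R$-measurable.

The Kalman filter gives

$$\hat x_0=\bar x_0+\nu_0,\qquad \hat x_{k+1}=A\hat x_k+B^Lu_k^L+B^Ru_k^R+\nu_{k+1}.$$

The innovations $\nu_k\sim\mathcal N(0,W_k)$ are independent. The error $x_k-\hat x_k\sim\mathcal N(0,\Sigma_k)$ is independent of $\mathcal F_k^L$. Innovations and errors are unaffected by the control and independent of the channel.

**Assumption 1.** The state weight $Q$ is positive definite, $(A,B^L)$ is stabilizable, and $W_k\to W$, $\Sigma_k\to\Sigma$.

The convergence holds under perfect observation. It also holds when $Q_v>0$, $(A,C)$ is detectable and $(A,Q_w^{1/2})$ is stabilizable.

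Define

$$\mathcal M_q(u)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E|x_k-\mathbb Ex_k|_Q^q,\qquad \mathcal V(u)=\mathcal M_2(u).$$

Thus $\mathcal V$ is the long-run average of the risk functional of Jia and Ni. Let $V^*$ be its infimum over admissible controls, and $V^L$ its infimum over those with $u^R=0$. A budget strictly between these values requires the remote controller. We write budgets as

$$\epsilon_\delta=(1-\delta)V^*+\delta V^L,\qquad 0<\delta<1 .$$

**Problem (TR).** For $q>2$ and $m\ge1$, determine

$$\mathcal K_m(\delta)=\sup\ \inf\Big\{\mathcal M_q(u)\big/\epsilon_\delta^{q/2}:\ u\text{ admissible},\ \mathcal V(u)\le\epsilon_\delta\Big\}.$$

The supremum is over all plants and weights, of any dimension, that satisfy Assumption 1 and $n-\operatorname{rank}B^L\le m$.

## 3. Reduction to Deterministic Paths

A *local path from $x$* is a sequence with $z_0=x$ and $z_{t+1}-Az_t\in\operatorname{im}B^L$. A *joint path* is defined in the same way with $[B^L\ B^R]$ in place of $B^L$.

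A sequence is a local path from $x$ exactly when $(I-sA)z(s)=x+sB^Lu(s)$ for some series $u$. This gives a mixing rule of Youla type: if $z^1,z^2$ are local paths from $x$ and $\pi$ is a real polynomial, then $\pi z^1+(1-\pi)z^2$ is a local path from $x$.

Minimizing over paths from $x$, define

$$|x|_P^2=\min_{\text{local}}\sum_t|z_t|_Q^2,\qquad |x|_Z^2=\min_{\text{joint}}\sum_t|z_t|_Q^2,\qquad |x|_\Theta^2=\min_{\text{local}}\sum_tp^t|z_t|_H^2,$$

where $H=pQ+(1-p)Z$. These are deterministic LQ problems with positive definite weights. Their optimal paths are $F_P^tx$, $F_Z^tx$ and $F^tx$ respectively, where $F_P$, $F_Z$ and $\sqrt pF$ are Schur stable. The matrix $F$ itself may be unstable.

With $X=Q+F'\Theta F$, Bellman's equation reads $\Theta=(1-p)Z+pX$. This is the coupled Riccati equation of Jia and Ni with zero input weight.

**Lemma 1.** *We have $Q\le Z\le\Theta\le P$ and $\operatorname{rank}F\le n-\operatorname{rank}B^L$. Every bounded local path from $x$ satisfies*

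$$\sum_tp^t|z_t|_H^2=|x|_\Theta^2+\sum_tp^{t+1}|z_{t+1}-Fz_t|_\Theta^2 .\tag{1}$$

*Moreover, $h_t=(F_P-F)F_P^tx$ satisfies*

$$\sum_t|h_t|_\Theta^2\le|x|_P^2-|x|_\Theta^2 .\tag{2}$$

*Proof.* The vector $Fx$ is the point of least $\Theta$-norm in $Ax+\operatorname{im}B^L$. It is therefore $\Theta$-orthogonal to $\operatorname{im}B^L$. This gives the rank bound and, along any local path,

$$|z_t|_Q^2+|z_{t+1}|_\Theta^2=|z_t|_X^2+|z_{t+1}-Fz_t|_\Theta^2 .\tag{3}$$

Multiply (3) by $p$, add $(1-p)|z_t|_Z^2$, and sum with weights $p^t$. This proves (1).

Clearly $Q\le Z$. Interchanging sums gives

$$\sum_tp^t|z_t|_H^2=\sum_{\tau\ge0}(1-p)p^\tau\Big(\sum_{t<\tau}|z_t|_Q^2+|z_\tau|_Z^2\Big).\tag{4}$$

By Bellman's inequality for $Z$, the bracket is nondecreasing in $\tau$. Hence $\Theta\ge Z$, and so $X\ge\Theta$. Replace $X$ by $\Theta$ in (3) and sum the resulting inequality along $z_t=F_P^tx$. This gives (2), and in particular $\Theta\le P$. ∎

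Write $V[M]=\operatorname{tr}(Q\Sigma)+\operatorname{tr}(MW)$. The next lemma is the usual completion of squares for this model (Afshari and Mahajan, 2019; Jia and Ni, 2023), adapted to zero input weight.

**Lemma 2.** *Every admissible control has $\mathcal V(u)\ge V[\Theta]$.*

*Proof.* Assume $\mathcal V(u)<\infty$, and subtract the means from all states, estimates and inputs. Put $\check x_k=\mathbb E[\hat x_k\mid\mathcal F_{k-1}^R]$ and $e_k=\hat x_k-\check x_k$. Then $\hat x_k^R:=\mathbb E[\hat x_k\mid\mathcal F_k^R]=\check x_k+\eta_ke_k$. Orthogonality and the independence of $\eta_k$ give

$$\ell_k:=\mathbb E|\check x_k|_Z^2+\mathbb E|e_k|_\Theta^2=\mathbb E|\hat x_k^R|_Z^2+\mathbb E|\hat x_k-\hat x_k^R|_X^2 .$$

The step from $\hat x_k^R$ to $\check x_{k+1}$ is a step of a joint path. The step from $\hat x_k-\hat x_k^R$ to $e_{k+1}-\nu_{k+1}$ is a step of a local path. Bellman's inequality for $Z$ and (3) yield

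$$\ell_k\le\mathbb E|\hat x_k|_Q^2+\ell_{k+1}-\operatorname{tr}(\Theta W_{k+1}).$$

Since $Q>0$ and $\mathcal V(u)<\infty$, the sequence $\ell_N$ has a bounded subsequence. Average over $k<N$ along it, and use $\mathbb E|x_k|_Q^2=\mathbb E|\hat x_k|_Q^2+\operatorname{tr}(Q\Sigma_k)$. ∎

To handle nonlinear controllers, we extract a local path from their average response to a disturbance during an outage.

**Lemma 3.** *Suppose $w_k=b\,\omega_{k+1}$, with $b\in\mathbb R^n$ and $\omega_k$ standard normal. For every admissible $u$ with $\mathcal V(u)<\infty$, there is a local path $z$ from $b$ such that*

$$\sum_t|\tilde z_t|_Q^2\le\mathcal V(u),\qquad p^{-(q/2-1)t}\,|\tilde z_t|_Q^q\le\mathcal M_q(u)\quad(t\ge0,\ q>2).\tag{5}$$

*If $u_k^L+Lx_k$ is $\mathcal F_k^R$-measurable for all $k$, with $L$ constant, then one can take $z_t=(A-B^LL)^tb$.*

*Proof.* For $j\ge1$, let $O_{j,t}=\{\eta_j=\dots=\eta_{j+t-1}=0\}$, an event of probability $p^t$. Put

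$$z_{j,t}=p^{-t}\,\mathbb E[\omega_j\mathbf 1_{O_{j,t}}x_{j+t}].$$

Then $z_{j,0}=b$. On $O_{j,t+1}$, any $\mathcal F_{j+t}^R$-measurable variable is a function of $(y^R_{0:j-1},\eta_{0:j-1})$. These data are independent of $(\omega_j,\eta_j,\eta_{j+1},\dots)$, so

$$\mathbb E[\omega_j\mathbf 1_{O_{j,t+1}}u^R_{j+t}]=0 .$$

Also, $\eta_{j+t}$ is independent of $\omega_j\mathbf 1_{O_{j,t}}x_{j+t}$. The state equation now shows that $z_{j,t+1}-Az_{j,t}\in\operatorname{im}B^L$. In the constant-gain case, the same argument gives $z_{j,t+1}=(A-B^LL)z_{j,t}$.

Fix $k$. The variables $\phi_t=p^{-t/2}\omega_{k-t}\mathbf 1_{O_{k-t,t}}$, for $0\le t<k$, are centered and orthonormal. Their $L^{q/(q-1)}$ norms are at most $p^{(1/2-1/q)t}$, and $\mathbb E[\phi_t(x_k-\mathbb Ex_k)]=\tilde z_{k-t,t}$. The inequalities of Bessel and Hölder give

$$\sum_{t<k}|\tilde z_{k-t,t}|_Q^2\le\mathbb E|x_k-\mathbb Ex_k|_Q^2,\qquad p^{-(q/2-1)t}|\tilde z_{k-t,t}|_Q^q\le\mathbb E|x_k-\mathbb Ex_k|_Q^q .$$

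By convexity, the local path $z_t^N=N^{-1}\sum_{j=1}^Nz_{j,t}$ satisfies, for every $T$,

$$\sum_{t\le T}|\tilde z_t^N|_Q^2\le\frac1N\sum_{k=1}^{N+T}\mathbb E|x_k-\mathbb Ex_k|_Q^2,\qquad p^{-(q/2-1)T}|\tilde z_T^N|_Q^q\le\frac1N\sum_{k=1}^{N+T}\mathbb E|x_k-\mathbb Ex_k|_Q^q .\tag{6}$$

Each $z_t^N$ is thus bounded in $N$. A diagonal subsequence converges to a local path that satisfies (5). ∎

## 4. Tail Risk under the Variance Constraint

### 4.1 Upper bound

We must end the unstable response $F^t$ in finite time at a small cost in variance. The tool is a polynomial of small norm with prescribed zeros.

Such constructions go back to Halász. Kós (2008) and Denisov used them to bound exponential sums; see Erdélyi (2016), who conjectured the corresponding sharp constant. The form given there would lose a factor $\pi^2/4$ in our exponent, so we prove the form we need. It serves only as a tool, and we do not count it among the contributions.

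**Lemma 4.** *Let $T\ge m\ge1$ and $\Phi(s)=\prod_{j=1}^m(1-\lambda_js)$ with $|\lambda_j|\le1$. There is a polynomial $G$ of degree at most $T-m$, with $G(0)=1$, such that*

$$\|\Phi G\|^2\le\beta(T):=\prod_{j=1}^m\frac{T+j}{T+1-j}.$$

*If $\Phi$ is real, $G$ can be taken real.*

*Proof.* Let $l=T-m$ and $\mathcal S=\operatorname{span}\{s,\dots,s^l\}$. Put $\langle f,g\rangle=\int f\bar g\,|\Phi|^2$, integrating against normalized arc length on the unit circle.

The minimizer $G\in1+\mathcal S$ is characterized by $G\perp\mathcal S$. It is unique, hence real when $\Phi$ is real. The minimum $E=E_T(\lambda)=\langle G,G\rangle$ is a smooth function of $\lambda\in\mathbb C^m$.

The polynomial $G^\sharp(s)=s^{l+1}\overline{G(1/\bar s)}$ lies in $s^{l+1}+\mathcal S$, is orthogonal to $\mathcal S$, and satisfies $\langle G^\sharp,G^\sharp\rangle=E$. With $\alpha=\langle G,G^\sharp\rangle/E$, the minimizer for $T+1$ is $G-\alpha G^\sharp$. This is Szegő's recursion, and it gives $E_{T+1}=(1-|\alpha|^2)E_T$.

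Let $M_T$ be the maximum of $E_T$ on the closed polydisc. Since $\Phi$ has no zero in the open disc, Szegő's theorem gives $E_T(\lambda)\downarrow\exp\int\log|\Phi|^2=1$ (Simon, 2005). By Dini's theorem, $M_T\to1$.

It suffices to find, for each $T$, a maximizer with

$$|\alpha|\le m/(T+1).\tag{7}$$

Indeed, $\beta(T+1)/\beta(T)=1-m^2/(T+1)^2$. So (7) makes $M_T/\beta(T)$ nondecreasing, and its limit is $1$.

*Step 1: an identity.* Put

$$\psi_j=\frac{s}{s-\bar\lambda_j},\qquad \chi_j=\frac{-\lambda_js}{1-\lambda_js}.$$

On the circle, $\chi_j=1-\bar\psi_j$ and $\operatorname{Re}\psi_j\ge\frac12$. Any pole on the circle is cancelled by $\Phi$.

Let $\partial=s\,d/ds$, and regard $|\Phi|^2$ as a Laurent polynomial. Then $\partial|\Phi|^2=|\Phi|^2\sum_j(\psi_j+\chi_j-1)$. The integral of $\partial(G^2s^{-l-1}|\Phi|^2)$ vanishes, and $\partial G\in\mathcal S$. Therefore

$$(T+1)\langle G,G^\sharp\rangle=\sum_{j=1}^m\langle(\psi_j+\chi_j)G,G^\sharp\rangle .\tag{8}$$

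*Step 2: a comparison.* We claim that

$$|\langle\psi_jG,G^\sharp\rangle|\le|\langle\psi_jG,G\rangle| .\tag{9}$$

For $f=a_1G+a_2G^\sharp$, polynomial division gives

$$\psi_jf-f(\bar\lambda_j)\psi_j-a_2G^\sharp\in\mathcal S .$$

Taking $f=G$ reduces (9) to $|\langle G^\sharp,\psi_j\rangle|\le|\langle G,\psi_j\rangle|$. Now take $a_1=\langle G^\sharp,\psi_j\rangle$ and $a_2=-\langle G,\psi_j\rangle$, so that $f\perp\psi_j$. Then

$$\langle f,f\rangle\le2\operatorname{Re}\langle\psi_jf,f\rangle=2\operatorname{Re}\langle a_2G^\sharp,f\rangle .$$

Expanding gives $|a_1|^2E\le|a_2|^2E$, which proves (9).

*Step 3: a maximizer.* Choose a maximizer with as many coordinates of modulus one as possible, and put $g_j=sG/(1-\lambda_js)$. With $G$ frozen, $\|\Phi G\|^2$ bounds $E_T$ from above and agrees with it at $\lambda$. Hence the derivative of $E_T$, when $\lambda_j$ moves in the direction $a$, is $-2\operatorname{Re}\langle ag_j,G\rangle$.

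Suppose $|\lambda_j|=1$. Then $\chi_j=\psi_j$ has real part $\frac12$. The derivative in the direction $i\lambda_j$ vanishes, so $\langle\psi_jG,G\rangle$ is real and equals $E/2$. By (9), the $j$-th term of (8) has modulus at most $E$.

Suppose $|\lambda_j|<1$. Then $\langle g_j,G\rangle=0$. The space $\mathcal S_j=(1-\lambda_js)^{-1}\operatorname{span}\{s,\dots,s^{l+1}\}$ has dimension $l+1$ and contains both $\mathcal S$ and $g_j$. If $g_j\notin\mathcal S$, then $G\perp\mathcal S_j$. In that case $\Phi G$ has least norm among all products $G_1\prod_{i\ne j}(1-\lambda_is)$ with $\deg G_1\le l+1$ and $G_1(0)=1$. Replacing $\lambda_j$ by $1$ could then not decrease $E_T$, contrary to the choice of maximizer.

So $g_j\in\mathcal S$, and hence $\chi_jG\in\mathcal S$. It follows that $\langle\chi_jG,G^\sharp\rangle=0$ and $\langle\psi_jG,G\rangle=E$. By (9), the $j$-th term of (8) again has modulus at most $E$. Summing over $j$ proves (7). ∎

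Fix a plant of Problem (TR), and set the time-out

$$T=T(\delta)=\big\lceil m^2(\gamma/\delta+\tfrac12)\big\rceil+m-1\ \le\ m^2(\gamma/\delta+\tfrac32).\tag{10}$$

Since $\log\beta(T)\le m^2/(T+1-m)$ and $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, we have $\beta(T)\le1+\delta/\gamma$.

Apply Lemma 4 to $\Phi(s)=\det(I-s\sqrt pF)$, which has degree at most $m$. Put $\Pi=\Phi G$ and $\pi(s)=\Pi(s/\sqrt p)$, so that $\|1-\Pi\|^2\le\delta/\gamma$. Define matrices $Y_t$ by

$$Y(s)=\pi(s)(I-sF)^{-1}+(1-\pi(s))(I-sF_P)^{-1}.$$

By the mixing rule, $Y_0=I$ and $Y_{t+1}=AY_t+B^LU_t$ for some matrices $U_t$.

The first summand equals $G(s/\sqrt p)\operatorname{adj}(I-sF)$. It is a polynomial of degree at most $T$, because $\operatorname{rank}F\le m$. Thus

$$Y_t=-\sum_{j=1}^T\pi_jF_P^{t-j}\qquad(t>T),\tag{11}$$

and after the time-out the response follows the stable local law $F_P$. Put

$$\Theta_\delta=(1-\delta)\Theta+\delta P,\qquad \Omega_\tau=\sum_{t<\tau}Y_t'QY_t+Y_\tau'ZY_\tau .$$

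**Lemma 5.** *We have $\sum_\tau(1-p)p^\tau\Omega_\tau\le\Theta_\delta$, and $\Omega_\tau\le2p^{-\min(\tau,T+1)}\Theta_\delta$ for every $\tau$.*

*Proof.* With $h$ as in Lemma 1, $(I-sF)Y(s)x=x+s(1-\pi(s))h(s)$. Young's convolution inequality, the Cauchy–Schwarz inequality and (2) give

$$\sum_tp^{t+1}|Y_{t+1}x-FY_tx|_\Theta^2\le\|1-\Pi\|^2\Big(\sum_tp^{(t+1)/2}|h_t|_\Theta\Big)^2\le\delta\big(|x|_P^2-|x|_\Theta^2\big).$$

The first claim now follows from (1) and (4).

The matrices $\Omega_\tau$ are nondecreasing, so the first claim gives $\Omega_\tau\le p^{-\tau}\Theta_\delta$. Their limit is $\sum_tY_t'QY_t$. Since $H\ge Q$, the terms with $t\le T$ contribute at most $p^{-T}\Theta_\delta$. By (11), the remaining terms contribute at most

$$\Big(\sum_{j=1}^T|\pi_j|\Big)^2P\le\frac\delta\gamma\cdot\frac{p^{-T}}{1-p}\,P\le p^{-T-1}\Theta_\delta .\qquad∎$$

We now define the controller. Write $F_Z=A+B^LK^L+B^RK^R$. Let $j_k$ be the time of the last reception up to $k$, and let $r_k=F_Z^{k-j_k}\hat x_{j_k}$. Before the first reception, put $j_k=-1$ and $r_k=F_Z^k\bar x_0$. The *time-out controller* is

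$$u_k^R=K^Rr_k,\qquad u_k^L=K^Lr_k+\sum_{j_k<j\le k}U_{k-j}\nu_j .\tag{12}$$

It is admissible, and it is linear in the observations once the losses are given.

**Theorem 1.** *Under Assumption 1, $V^*=V[\Theta]$ and $V^L=V[P]$. If $m\ge1$ and $n-\operatorname{rank}B^L\le m$, the controller (12) satisfies $\mathcal V(u)\le\epsilon_\delta$ and, for every $q>2$,*

$$\mathcal M_q(u)\le\epsilon_\delta^{q/2}\exp\{\Gamma m^2/\delta+cm^2\}.$$

*Proof.* Let $\tau_j=\min\{t\ge0:\eta_{j+t}=1\}$, so that $\mathbb P(\tau_j=\tau)=(1-p)p^\tau$. Put $Y_{t,\tau}=Y_t$ for $t\le\tau$, and $Y_{t,\tau}=F_Z^{t-\tau}Y_\tau$ for $t>\tau$. Then $\sum_tY_{t,\tau}'QY_{t,\tau}=\Omega_\tau$. Induction on $k$ gives

$$\hat x_k=r_k+\sum_{j_k<j\le k}Y_{k-j}\nu_j=F_Z^k\bar x_0+\sum_{j=0}^kY_{k-j,\tau_j}\nu_j .$$

Given the channel sequence, $x_k-\mathbb Ex_k$ is therefore centered Gaussian. Its conditional mean square $Q$-norm is

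$$\sigma_k^2=\operatorname{tr}(Q\Sigma_k)+\sum_{t\le k}\sum_\tau\mathbf 1_{\{\tau_{k-t}=\tau\}}\operatorname{tr}(Y_{t,\tau}'QY_{t,\tau}W_{k-t}).$$

Dominated convergence and Lemma 5 give $\mathcal V(u)\le V[\Theta_\delta]$.

Letting $\delta\to0$ and using Lemma 2 shows that $V^*=V[\Theta]$. For the plant with $B^R=0$ we have $Z=\Theta=P$, so $V^L=V[P]$. Hence $V[\Theta_\delta]=\epsilon_\delta$.

By Minkowski's inequality in $L^{q/2}$, dominated convergence and Lemma 5,

$$\limsup_k(\mathbb E\sigma_k^q)^{2/q}\le\operatorname{tr}(Q\Sigma)+\sum_\tau p^{2\tau/q}\operatorname{tr}(\Omega_\tau W)\le2\epsilon_\delta\sum_\tau p^{2\tau/q-\min(\tau,T+1)}\le c\,\epsilon_\delta\,p^{-(1-2/q)T}.$$

A centered Gaussian vector satisfies $\mathbb E|x|_Q^q\le\mathbb E|\mathcal N(0,1)|^q\,(\mathbb E|x|_Q^2)^{q/2}$, by diagonalization and Minkowski's inequality. Thus $\mathcal M_q(u)\le c\,\epsilon_\delta^{q/2}p^{-(q/2-1)T}$. Now use (10). ∎

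*Remark.* Theorem 1 concerns the variance constraint. It does not assert that (12) also minimizes a cost that penalizes the inputs. The lower bound below holds for every feasible control, whatever its cost.

### 4.2 Lower bound

Let the state be $(\zeta,\xi)\in\mathbb R\times\mathbb R^m$. Let $D$ be the $m\times m$ lower triangular Jordan block with eigenvalue $1$, and put

$$A_0=\begin{bmatrix}0&0\\ p^{-1/2}D\mathbf e_1&p^{-1/2}D\end{bmatrix},\qquad B^L=\begin{bmatrix}1\\0\end{bmatrix},\qquad B^R=I,\qquad Q=\begin{bmatrix}1&0\\0&\theta I\end{bmatrix},\quad\theta>0 .$$

The pair $(A_0,B^L)$ is controllable, so we can choose $A=A_0+B^LK$ nilpotent. The matrices $A$ and $A_0$ have the same local paths. Take perfect observation, $x_0=0$, and $w_k=b\,\omega_{k+1}$ with

$$b=(0,d),\qquad d=-\gamma^{-1/2}\sum_{t\ge1}p^tD^{-t}\mathbf e_1 .$$

Call this plant $\mathcal P_m(\theta)$. It belongs to the class of Problem (TR). Since $B^R=I$, we have $H=Z=Q$. Theorem 1 gives $V^*=|b|_\Theta^2$ and $V^L=|b|_P^2$.

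Along a local path $z_t=(\zeta_t,\xi_t)$ from $b$, the values $\zeta_1,\zeta_2,\dots$ are free, and

$$D^{-T}\tilde\xi_T=d+\sum_{t=1}^{T-1}\tilde\zeta_tD^{-t}\mathbf e_1 .\tag{13}$$

The binomial expansion shows that the operator norm of $D^{\pm t}$ is at most $\binom{t+m-1}{m-1}\le(t+1)^{m-1}$ for $t\ge0$. Put $\Lambda=(2m/\delta)^m$. In bounds of the form $\Lambda^{O(1)}$, the exponent depends only on $p$.

**Lemma 6.** *For $m\ge1$ and $\delta\in(0,1)$, there is $\theta\ge\Lambda^{-O(1)}$ such that $\mathcal P_m(\theta)$ has $\epsilon_\delta<\delta+\delta^2$.*

*Proof.* Let $z^1$ be the local path with $\tilde\zeta_t=\gamma^{-1/2}p^t$ for $t\ge1$. Then $\sum\zeta_t^2=1$ and $\sum\tilde\zeta_t=\sqrt\gamma$. By (13), $|\tilde\xi_t|\le\gamma^{-1/2}(1-p)^{-m}p^t$ for all $t\ge0$. Hence $\sum|\xi_t|^2\le\Lambda^{O(1)}$.

Let $z^0$ be the local path with $\zeta=0$, for which $\tilde\xi_t=D^td$. Apply Lemma 4 with $\Phi=(1-s)^m$ and $T_1=T(\delta^2/2)$, and put $\Pi=\Phi G$. Consider the local path given by

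$$\tilde z=\Pi\tilde z^0+(1-\Pi)\tilde z^1 .$$

Young's inequality gives $\|\tilde\zeta\|^2\le\gamma\|1-\Pi\|^2\le\delta^2/2$. The series $\Pi(s)(I-sD)^{-1}d$ is a polynomial of degree less than $T_1$, so its norm is at most $\|\Pi\|\,T_1^m|d|$. Together with the bound for $z^1$, this gives $\|\tilde\xi\|^2\le\Lambda^{O(1)}$.

Let $\Lambda^a$ bound both sums of squares of the $\xi$-components, and take $\theta=\frac12\delta^2\Lambda^{-a}$. The path $z^1$ shows that $V^L\le1+\delta^2/2$. The mixed path shows that $V^*\le\delta^2$. Hence $\epsilon_\delta\le\delta+\delta^2-\delta^3/2$. ∎

**Theorem 2.** *There is $\delta_0=\delta_0(p)\in(0,\frac12]$ with the following property. Let $m\ge1$, $\delta\le\delta_0$, and let $\theta$ be as in Lemma 6. On $\mathcal P_m(\theta)$, every admissible control with $\mathcal V(u)\le\epsilon_\delta$ satisfies, for every $q>2$,*

$$\mathcal M_q(u)\ge\exp\{\Gamma m^2/\delta-c\,(m^2+m\log(1/\delta))\}.$$

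*Proof.* Let $z$ be the path of Lemma 3, so that $\sum\tilde\zeta_t^2\le\delta+\delta^2$. We show that this is too little to cancel $d$ in (13) by the time

$$T=\lfloor m^2(\gamma/\delta-c_1)\rfloor ,$$

where $c_1=c_1(p)$ is fixed below. After fixing $c_1$, we choose $\delta_0$ so small that $T\ge m^2\gamma/(2\delta)\ge m^2$ and $e^{2\delta/\gamma}\le p^{-1/2}$.

We test (13) against the Legendre kernel at an endpoint,

$$f(t)=\frac1{m^2}\sum_{j<m}(2j+1)\mathsf P_j(1-2t/T),\qquad \mathsf P_j(1-2x)=\sum_{i=0}^j\frac{(j+i)!}{(j-i)!\,(i!)^2}(-x)^i .$$

For $j<m$ we have $(j+i)!/(j-i)!\le m^{2i}$. Therefore

$$|f(t)-1|\le e^{m^2|t|/T}-1\qquad(t\in\mathbb R).\tag{14}$$

Orthogonality gives $\int_0^Tf^2=T/m^2$. The $L^2$ Markov inequality (Hille et al., 1937) states that a polynomial of degree less than $m$ satisfies $\|df/dt\|_{L^2[0,T]}\le\frac{c_0m^2}{2T}\|f\|_{L^2[0,T]}$, with $c_0$ absolute. Hence

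$$\sum_{t=0}^{T-1}f(t)^2\le\int_0^Tf^2+2\int_0^T\Big|f\,\frac{df}{dt}\Big|\le\frac T{m^2}+c_0 .\tag{15}$$

The entries of $D^{-t}\mathbf e_1$ are $\binom{-t}{i}$ for $0\le i<m$. They form a basis of the polynomials of degree less than $m$. So there is a vector $g$ with $f(t)=g'D^{-t}\mathbf e_1$ for all integers $t$. Since $\mathbf e_{i+1}=(D-I)^i\mathbf e_1$, (14) gives $|g_{i+1}|\le(1+e)^i$, and thus $|g|\le4^m$.

Multiplying (13) by $g'$ yields

$$g'D^{-T}\tilde\xi_T=-\gamma^{-1/2}\sum_{t\ge1}p^tf(t)+\sum_{t=1}^{T-1}\tilde\zeta_tf(t).\tag{16}$$

By (14), the first term has modulus at least $\sqrt\gamma\,(1-c_2\delta)$, where $c_2=2\gamma^{-2}\sum_ttp^{t/2}$. Set $c_1=c_0+\gamma(2c_2+3)$. By (15), the second term has modulus at most

$$\big[(\delta+\delta^2)(\gamma/\delta-c_1+c_0)\big]^{1/2}\le\sqrt\gamma\,\big(1-(c_2+1)\delta\big).$$

So the left side of (16) has modulus at least $\sqrt\gamma\,\delta$. It follows that

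$$|\tilde z_T|_Q\ge\sqrt{\theta\gamma}\;\delta\,4^{-m}(T+1)^{1-m}\ge\Lambda^{-O(1)} .$$

By (5), $\log\mathcal M_q(u)\ge(q/2-1)T\log(1/p)-c\log\Lambda$. Finally, $\log\Lambda\le m^2+m\log(1/\delta)$. ∎

*Remark.* The proof also covers three variants of the model.

- **Richer packets.** Lemma 3 uses only that nothing reaches the remote controller during an outage. Sending the whole local history does not help.
- **Noisy observation.** Take $C=I$ and $Q_v=\sigma I$. Then $\Sigma\le\sigma I$ and $W=A\Sigma A'+Q_w-\Sigma$, so the strict inequality in Lemma 6 persists for small $\sigma>0$. Lemma 3 is unchanged.
- **Finite horizons.** Consider the cumulative constraint with budget $\epsilon_\delta$ per step, on a horizon of at least $2\gamma m^2/\delta^2$. Using (6) in place of (5) multiplies the budget by $1+O(\delta)$. After enlarging $c_1$ and reducing $\delta_0$, the same bound holds for the time-averaged $q$-th moment.

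## 5. The Exact Exponent and Constant Gains

**Theorem 3.** *Let $p\in(0,1)$ and $q>2$. There is $c=c(p,q)$ such that, for all $m\ge1$ and $\delta\in(0,1)$,*

$$\frac{\Gamma m^2}{\delta}-c\Big(m^2+m\log\frac1\delta\Big)\ \le\ \log\mathcal K_m(\delta)\ \le\ \frac{\Gamma m^2}{\delta}+cm^2 .$$

*In particular, $\delta m^{-2}\log\mathcal K_m(\delta)\to\Gamma$ as $\delta\to0$, uniformly in $m$.*

*Proof.* The upper bound is Theorem 1. For $\delta\le\delta_0$, the lower bound follows from Theorem 2, since $\epsilon_\delta\le1$ on that plant. For $\delta>\delta_0$, enlarge $c$ and use $\mathcal K_m(\delta)\ge1$. The latter follows from Jensen's inequality on any plant with $B^R=0$. ∎

We say that a control has *constant gain* if, for some fixed matrix $L$, the vector $u_k^L+L\hat x_k$ is $\mathcal F_k^R$-measurable for all $k$. The infinite-horizon controllers of Jia and Ni have this form for every multiplier and every input weight. No choice within this class can replace the time-out.

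**Theorem 4.** *Let $q>2$ and $\varrho=p^{1/2-1/q}$. On the two-state plant $\mathcal P_1(\theta)$, every constant-gain control with $\mathcal M_q(u)<\infty$ has*

$$\mathcal V(u)\ge\frac\gamma2\cdot\frac{1-\varrho}{1+\varrho}.$$

*Hence, if $\delta\le\frac\gamma4\cdot\frac{1-\varrho}{1+\varrho}$ and $\theta$ is as in Lemma 6, every constant-gain control that meets the budget $\epsilon_\delta$ has $\mathcal M_q(u)=\infty$.*

*Proof.* By Lemma 3, the path $z_t=(A-B^LL)^tb$ satisfies $\|\tilde\zeta\|^2\le\mathcal V(u)$, and $\varrho^{-t}\tilde z_t$ is bounded. Letting $T\to\infty$ in (13) gives $\sum_t\tilde\zeta_t=\sqrt\gamma$. Since the state has dimension two and $\zeta_0=0$,

$$\tilde\zeta(s)=\frac{as}{(1-\lambda_1s)(1-\lambda_2s)},\qquad a\ne0 .$$

The decay of $\tilde\zeta_t$ forces $|\lambda_i|\le\varrho$. The function $\tilde\zeta$ lies in the span of the orthonormal Takenaka–Malmquist pair

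$$\frac{\sqrt{1-|\lambda_1|^2}}{1-\lambda_1s},\qquad\frac{\sqrt{1-|\lambda_2|^2}}{1-\lambda_2s}\cdot\frac{s-\bar\lambda_1}{1-\lambda_1s}.$$

At $s=1$, each has squared modulus at most $(1+\varrho)/(1-\varrho)$. The Cauchy–Schwarz inequality gives $\gamma\le2\frac{1+\varrho}{1-\varrho}\|\tilde\zeta\|^2$. The last assertion follows from $\epsilon_\delta<2\delta$. ∎

## 6. Numerical Examples

The figures below come from the inequalities above, not from simulation.

**Example 1.** Take $p=\frac12$, $q=4$ and the plant $\mathcal P_1(10^{-6})$. Here $\gamma=1$ and $d=-1$.

The path $\tilde\zeta_t=2^{-t}$ gives $V^L\le1+5\cdot10^{-6}$, while (13) and the Cauchy–Schwarz inequality give $V^L\ge1$. The best local controller thus has variance about $1$, a Gaussian state, and $\mathcal M_4<3.001$. The path $\tilde\zeta_t=10^{-3}(0.999)^{t-1}$ gives $V^*<0.0011$, so the remote controller allows a much smaller variance.

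For any admissible control, (13) gives $|\tilde\xi_T|\ge1-\sqrt{(T-1)\mathcal V(u)}$. By (5), $\mathcal M_4(u)\ge2^T\cdot10^{-16}$ whenever $(T-1)\mathcal V(u)\le0.81$. Together with Theorem 4, this yields the following bounds.

| Variance budget | $T$ | $\mathcal M_4$, any controller | $\mathcal M_4$, constant gain |
|---|---|---|---|
| $0.01$ | $82$ | $\ge4.8\cdot10^{8}$ | $\infty$ |
| $0.005$ | $163$ | $\ge10^{33}$ | $\infty$ |

**Example 2.** In both numerical examples of Jia and Ni, $B^L$ is invertible. Then $P=\Theta=Z=Q$ and $V^*=V^L$. The local controller alone attains the least variance, with a Gaussian state, so those plants show no conflict between variance and tails. Example 1 shows that one direction outside the range of $B^L$ is enough to create the conflict.

## 7. Conclusion

In local and remote control, a variance constraint can force the large excursions it is meant to prevent, even on a nilpotent plant. Under Assumption 1, the worst-case normalized $q$-th moment is $\exp\{(1+o(1))\Gamma m^2/\delta\}$ as $\delta\to0$. A linear controller with a time-out of about $\gamma m^2/\delta$ steps attains this exponent, and no nonlinear controller lowers it. Constant-gain controllers, including the stationary ones of Jia and Ni, can be forced to have an infinite moment.
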